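\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Time Sharing in Symbol-Unaware Sensing:\\ A Short Proof via the MMSE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensing receiver that does not know the data symbols gains information $I(S;V)$ about a state $S$ from an observation $V$. For the per-symbol average of this metric, Geng and Zhang found the capacity--sensing region of finite-input memoryless channels. They also showed that, for Rayleigh-fading BPSK with coherent communication, the frontier without time sharing is strictly concave, strictly convex, or linear according as the average communication SNR is above, below, or equal to the sensing one. We give short proofs of these theorems and of their i.i.d.\ SIMO extension. The main step uses the I-MMSE identity to write the BPSK mutual information as an integral of rational functions of the input variance. In all three cases the second derivative of the frontier then becomes one double integral whose sign can be read from its integrand. The same argument shows that hazard-rate ordering of the two SNRs can replace likelihood-ratio ordering, for any sign-symmetric sensing gain of finite, nonzero power.
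\end{abstract}

\section{Introduction}

In integrated sensing and communications (ISAC), one waveform both carries a message and probes the environment \cite{Liu2022}. Much of the theory gives that waveform to the sensing receiver \cite{Ahmadipour2024,Xiong2023}. A bistatic receiver may have to work without it \cite{Jiao2025}. Geng and Zhang \cite{GZ} measure such a receiver by $I(S;V)$ and prove three theorems. The first describes the capacity--sensing region by time sharing between two input laws. The second decides when time sharing helps for Rayleigh-fading BPSK, and the third extends this to single-input multiple-output (SIMO) links.

The difficulty lies in the curvature of the BPSK frontier. Let $J(p,\gamma)$ be the BPSK mutual information at bias $p$ and SNR $\gamma$. The proof in \cite{GZ}, the only one we know, compares averages of $\partial_p^2J/\partial_pJ$ under two tilted SNR laws. It rests on a lemma that this ratio increases with $\gamma$. That lemma in turn needs two derivatives of an entropy integral, the law of a transformed channel output, a second tilting, a single-crossing argument, and the monotonicity of $t/((1-t^2)\operatorname{artanh}t)$. The last fact is the one behind Mrs.\ Gerber's lemma \cite{WynerZiv}; see \cite[Sec.~II]{RoulletRioul}.

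We avoid this lemma by differentiating in the SNR first. By the identity of Guo, Shamai, and Verd\'u \cite{GSV}, the result is half a minimum mean-square error (MMSE), whose integrand is rational in $p(1-p)$. For Rayleigh fading with mean SNR $\bar\gamma$, and $0<p<1$, this gives, in nats,
\begin{equation}
\E J(p,\Gamma)=\frac1\lambda\int_0^\infty
\frac{e^{-\lambda u}\cosh u}{x+\sinh^2u}\,du,
\label{eq:intro}
\end{equation}
where $x=1/(4p(1-p))$ and $\lambda=\sqrt{1+2/\bar\gamma}$. The scalar classification follows from \eqref{eq:intro} by swapping two integration variables, and a second swap handles SIMO. We also shorten the proof of the region theorem, by treating a random codebook as side information independent of the state. Theorems~\ref{thm:region}--\ref{thm:simo} below are those of \cite{GZ}, with the same numbering. No result of \cite{GZ} is assumed.

\section{System Model}

We use the model of \cite{GZ}. A memoryless channel $W(y,v|x,s)$ has input $X$, state $S$, communication output $Y$, and sensing output $V$. The states are i.i.d.\ with law $P_S$ and independent of the message. Write $W_c(y|x)$ and $W_s(v|x,s)$ for the two marginal channels. The input alphabet is finite. The other alphabets may be finite or Euclidean, provided $I(S;V|X=x)<\infty$ for each $x$. Information is in nats; passing to bits only rescales the axes.

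For an input law $P_X$, put $r(P_X)=I(X;Y)$ and $d(P_X)=I(S;V)$. Expanding $I(X,S;V)$ in two ways gives
\begin{equation}
I(S;V)=I(S;V|X)+I(X;V)-I(X;V|S).
\label{eq:chain}
\end{equation}
The first term on the right is linear in $P_X$. The other two, like $r$, are mutual informations of finite-input channels. Hence $r$ and $d$ are continuous, and $D_{\max}=\max d$ is finite.

\begin{definition}
A code of length $n$ and rate $R$ maps a message, uniform on $\lceil e^{nR}\rceil$ values, to $X^n$ and decodes it from $Y^n$. Its average error probability is $P_e^{(n)}$, and its sensing value is
\[
D_n=\frac1n\sum_{i=1}^n I(S_i;V_i)=\frac1n\sum_{i=1}^n d(P_{X_i}).
\]
\end{definition}

\begin{definition}
A nonnegative pair $(R,D)$ is achievable if some sequence of rate-$R$ codes has $P_e^{(n)}\to0$ and $\liminf D_n\ge D$. The capacity--sensing region is the closure of the set of such pairs. The single-mode frontier is
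\[
C_0(D)=\max\{r(P_X):d(P_X)\ge D\},\quad 0\le D\le D_{\max}.
\]
\end{definition}

\section{The Capacity--Sensing Region under the Averaged Sensing Metric}

Let $\mathcal A$ be the set of pairs $(r(P_X),d(P_X))$. Downward closures are taken in the nonnegative quadrant.

\begin{theorem}
\label{thm:region}
For the model of Section~II, the capacity--sensing region is
\begin{equation}
\mathcal C=\bigcup_{\substack{P_QP_{X|Q}\\|\mathcal Q|\le2}}
[0,I(X;Y|Q)]\times[0,I(S;V|Q)].
\label{eq:region}
\end{equation}
It equals the downward closure of $\conv\mathcal A$, and also the region under the upper concave envelope of $C_0$. For fixed $P_S$, it depends on $W$ only through $W_c$ and $W_s$.
\end{theorem}

\begin{remark}[Relation to earlier proofs]
Following \cite{ZVM}, the proof in \cite{GZ} uses the constant-composition coding theorem. It then uses the convexity of $d$ and the Fenchel--Eggleston theorem. We need none of the three. Our code is the usual random code with threshold decoding \cite{Shannon1957} and coded time sharing \cite{HanKobayashi}. The Fano step is the same as in \cite{GZ}.
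\end{remark}

\begin{proof}
Any point of $\conv\mathcal A$ lies in a convex polygon, possibly degenerate, with vertices in $\mathcal A$. Increasing its first coordinate as far as the polygon allows leads to an edge, hence to a mixture of two points of $\mathcal A$. So $\mathcal C$ is the downward closure of $\conv\mathcal A$. It is compact, being parametrized continuously by two input laws, a mixing weight, and two scale factors in $[0,1]$. Scaling the coordinates commutes with mixing, so $\mathcal C$ is also the convex hull of the region under $C_0$. This gives the envelope description. The last claim holds because $r$ and $d$ involve only $W_c$, $P_S$, and $W_s$.

\subsection*{Achievability}

Fix $P_QP_{X|Q}$, a rate $R\ge0$, and $\delta>0$ with $R+\delta<I(X;Y|Q)$. Draw $Q^n$ i.i.d., and then draw the $i$th letter of every codeword independently from $P_{X|Q}(\cdot|Q_i)$. Let $F$ denote $Q^n$ together with the codebook. Decode to the unique codeword $x^n$ for which
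\[
\prod_{i=1}^n\frac{dW_c(\cdot|x_i)}{dP_{Y|Q}(\cdot|Q_i)}(Y_i)>e^{n(R+\delta)}.
\]
The sent codeword passes with probability tending to one, by the law of large numbers. For any other codeword the product has mean one, so by Markov's inequality some other codeword passes with probability at most $e^{-n\delta}$. Thus $\E P_e^{(n)}\le\epsilon_n^2$ for some positive $\epsilon_n\to0$. If $I(X;Y|Q)=0$, this holds trivially with $R=0$.

Since $S_i$ is independent of $F$, and $F$ contains $Q_i$,
\[
I(S_i;V_i|F)=I(S_i;V_i,F)\ge I(S_i;V_i,Q_i)=I(S;V|Q).
\]
Averaging over $i$ gives $\E D_n\ge I(S;V|Q)$. Some realization of $F$ therefore satisfies
\[
D_n-P_e^{(n)}/\epsilon_n\ge I(S;V|Q)-\epsilon_n .
\]
This code has $D_n\ge I(S;V|Q)-\epsilon_n$ and $P_e^{(n)}\le\epsilon_n(D_{\max}+\epsilon_n)$. Taking the closure yields all of $\mathcal C$.

\subsection*{Converse}

Take codes achieving $(R,D)$ and put $r_n=\frac1n\sum_i r(P_{X_i})$. Fano's inequality and memorylessness give
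\[
(1-P_e^{(n)})\,nR-\ln2\le I(X^n;Y^n)\le nr_n.
\]
The pairs $(r_n,D_n)$ lie in $\conv\mathcal A\subseteq\mathcal C$. They have a limit point in $\mathcal C$, and it dominates $(R,D)$. Hence $(R,D)\in\mathcal C$.
\end{proof}

\section{Curvature of the Single-Mode Frontier for BPSK and SIMO-BPSK}

We first derive a formula for $C_0''$ under general fading, and then read off its sign in the scalar and SIMO Rayleigh models.

\subsection{Integral Representation and Curvature Formula}
\label{sec:bpsk}

Let $X=\sqrt P B$, where $B\in\{\pm1\}$ and $\Pr[B=1]=p$, and let
\[
Y=HX+Z_c,\qquad V=SX+Z_s.
\]
Here $H\in\mathbb C^{N_c}$, $S\in\mathbb C^{N_s}$, the noises $Z_a\sim\mathcal{CN}(0,\sigma_a^2I)$ for $a\in\{c,s\}$, and $B$ are independent. The communication receiver observes $(Y,H)$. We assume that neither gain is almost surely zero, that $\E\|S\|^2<\infty$, and that $S$ and $-S$ have the same law. The effective SNRs are
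\[
\Gamma_c=2P\|H\|^2/\sigma_c^2,\qquad \Gamma_s=2P\|S\|^2/\sigma_s^2.
\]

We start with the reduction used in \cite{GZ}. Let $J(p,\gamma)=I(B;\sqrt\gamma B+Z)$ with $Z\sim\mathcal N(0,1)$. Given its gain, each link reduces to this real channel by matched filtering. By the symmetry of $S$, we have $I(X;V)=0$, and $I_0=I(S;V|X)$ does not depend on $p$. Using \eqref{eq:chain},
\begin{equation}
\begin{aligned}
R(p)&\triangleq I(X;Y|H)=\E J(p,\Gamma_c),\\
G(p)&\triangleq I(S;V)=I_0-\E J(p,\Gamma_s).
\end{aligned}
\label{eq:RG}
\end{equation}

The I-MMSE identity \cite[Thm.~1]{GSV} states that, for any real $B$ of finite variance independent of $Z$,
\begin{equation}
I(B;\sqrt\gamma B+Z)=\frac12\int_0^\gamma m(t)\,dt,
\label{eq:immse}
\end{equation}
where $m(t)=\E\operatorname{Var}(B\,|\,\sqrt t B+Z)$. Write $T_a(\gamma)=\Pr[\Gamma_a>\gamma]$ and define
\begin{align}
k(u,\gamma)&=(2\pi\gamma)^{-1/2}e^{-\gamma/2-u^2/(2\gamma)},\notag\\
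\rho_a(u)&=\int_0^\infty T_a(\gamma)\,k(u,\gamma)\,d\gamma\in(0,\infty).
\label{eq:rho}
\end{align}

\begin{lemma}
\label{lem:rep}
For $0<p<1$ and $x=1/(4p(1-p))$,
\begin{equation}
\E J(p,\Gamma_a)=A_a(x)\triangleq
\int_0^\infty\frac{\rho_a(u)\cosh u}{x+\sinh^2u}\,du.
\label{eq:rep}
\end{equation}
\end{lemma}

\begin{proof}
Given $B=b$, the scaled output $\gamma B+\sqrt\gamma Z$ has density $e^{bu}k(u,\gamma)$. Put $\ell(u)=pe^u+(1-p)e^{-u}$. The output density is then $\ell(u)k(u,\gamma)$, and the posterior variance of $B$ is $1/(x\ell(u)^2)$. Hence
\[
m(\gamma)=\int_{-\infty}^\infty\frac{k(u,\gamma)}{x\,\ell(u)}\,du
=\int_0^\infty\frac{2k(u,\gamma)\cosh u}{x+\sinh^2u}\,du,
\]
where we paired $u$ with $-u$ and used
\[
\ell(u)+\ell(-u)=2\cosh u,\quad \ell(u)\ell(-u)=1+\frac{\sinh^2u}{x}.
\]
By \eqref{eq:immse} and Tonelli's theorem, $\E J(p,\Gamma_a)=\frac12\int_0^\infty T_a(\gamma)m(\gamma)\,d\gamma$. Substituting for $m$ gives \eqref{eq:rep}.
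\end{proof}

Since $x$ is unchanged by $p\mapsto1-p$, take $p\in[1/2,1]$. As $p$ runs from $1/2$ to $1$, $x$ increases from $1$ to $\infty$, and $A_a(x)$ decreases continuously and strictly from $A_a(1)\le\ln2$ to $0$. Put $D_{\min}=G(1/2)$. Then $C_0$ is constant on $[0,D_{\min}]$, and on $[D_{\min},D_{\max}]$ it is the continuous decreasing function $R\circ G^{-1}$. All curvature statements below refer to this second interval, and $C_0''$ is taken in its interior.

If $C_0$ is concave there, it is concave on $[0,D_{\max}]$, and by Theorem~\ref{thm:region} time sharing gains nothing. If it is strictly convex there, its envelope is the chord between the points $p=1/2$ and $p=1$, and time sharing gains strictly at every interior $D$.

For a pair of functions $f=(f_c,f_s)$ on $(0,\infty)$, write
\[
\Delta_f(t_1,t_2)=f_c(t_2)f_s(t_1)-f_c(t_1)f_s(t_2),\qquad t_1<t_2.
\]
When $f_s>0$, the condition $\Delta_f\ge0$ says that $f_c/f_s$ is nondecreasing. If $K(t_1,t_2)=-K(t_2,t_1)$, swapping the variables on $\{t_1>t_2\}$ gives
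\begin{equation}
\iint f_c(t_2)f_s(t_1)K\,dt_1dt_2=\iint_{t_1<t_2}\Delta_f\,K\,dt_1dt_2
\label{eq:swap}
\end{equation}
whenever the left side converges absolutely. This is the classical symmetrization behind Chebyshev's integral inequality and the composition formula of total positivity \cite{Karlin}. A covariance form of it is used in \cite{GZ}.

\begin{lemma}
\label{lem:curv}
For $1/2<p<1$ and $x=1/(4p(1-p))$,
\begin{equation}
C_0''(G(p))=-\frac{2}{|A_s'(x)|^3}\iint_{0<u_1<u_2}\Delta_\rho\,K_x\,du_1du_2,
\label{eq:curv}
\end{equation}
where, with $y_i=\sinh^2u_i$,
\[
K_x(u_1,u_2)=\frac{(y_2-y_1)\cosh u_1\cosh u_2}{(x+y_1)^3(x+y_2)^3}.
\]
The kernel $K_x$ is positive on the domain of integration.
\end{lemma}

\begin{proof}
For $x\ge1$, the first two $x$-derivatives of the integrand in \eqref{eq:rep} are bounded by twice the integrand of $A_a(1)$. We may thus differentiate under the integral. This gives $A_s'<0$ and
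\[
A_c''A_s'-A_c'A_s''=2\iint\rho_c(u_2)\rho_s(u_1)K_x\,du_1du_2.
\]
Since $C_0(I_0-A_s(x))=A_c(x)$, the left side equals $(A_s')^3C_0''$. Now apply \eqref{eq:swap}.
\end{proof}

\subsection{Classification under Scalar Rayleigh Fading}

Let $H\sim\mathcal{CN}(0,\Omega_c)$ and $S\sim\mathcal{CN}(0,\Omega_s)$ be scalars. Then $\Gamma_a$ is exponential with mean $\bar\gamma_a=2P\Omega_a/\sigma_a^2>0$.

\begin{theorem}
\label{thm:scalar}
For scalar Rayleigh-fading BPSK, on $[D_{\min},D_{\max}]$:
\begin{itemize}
\item $\bar\gamma_c>\bar\gamma_s$ gives a strictly concave $C_0$ and no time-sharing gain;
\item $\bar\gamma_c<\bar\gamma_s$ gives a strictly convex $C_0$ and a strict time-sharing gain at all interior points;
\item $\bar\gamma_c=\bar\gamma_s$ gives a linear $C_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Insert $T_a(\gamma)=e^{-\gamma/\bar\gamma_a}$ in \eqref{eq:rho}. The standard integral \cite[Sec.~3.471]{GR}
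\[
\int_0^\infty\gamma^{-1/2}e^{-\alpha\gamma-\beta/\gamma}\,d\gamma
=\sqrt{\pi/\alpha}\;e^{-2\sqrt{\alpha\beta}},\quad\alpha,\beta>0,
\]
gives $\rho_a(u)=e^{-\lambda_au}/\lambda_a$ with $\lambda_a=\sqrt{1+2/\bar\gamma_a}$, which proves \eqref{eq:intro}. Thus $\rho_c/\rho_s$ is a positive multiple of $e^{(\lambda_s-\lambda_c)u}$, and $\Delta_\rho$ everywhere has the sign of $\bar\gamma_c-\bar\gamma_s$. By \eqref{eq:curv}, $C_0''$ everywhere has the sign of $\bar\gamma_s-\bar\gamma_c$.
\end{proof}

\subsection{Ordering Criterion and i.i.d.\ SIMO}

The sign of $\Delta_\rho$ can also be found without evaluating $\rho_a$. The condition $\Delta_T\ge0$ means that $\Gamma_c$ dominates $\Gamma_s$ in the \emph{hazard-rate order} \cite[Ch.~1]{Shaked}.

\begin{proposition}
\label{prop:order}
In the model of Section~\ref{sec:bpsk}, if $\Delta_T\ge0$, then $C_0''\le0$, and if $\Delta_T\le0$, then $C_0''\ge0$. In either case the inequality for $C_0''$ is strict everywhere unless $\Delta_T=0$ almost everywhere.
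\end{proposition}

\begin{proof}
Fix $0<u_1<u_2$. By \eqref{eq:rho} and \eqref{eq:swap},
\[
\Delta_\rho(u_1,u_2)=\iint_{\gamma_1<\gamma_2}\Delta_T\,L\,d\gamma_1d\gamma_2,
\]
where $L=k(u_1,\gamma_1)k(u_2,\gamma_2)-k(u_2,\gamma_1)k(u_1,\gamma_2)$. The ratio of the two terms of $L$ is
\begin{equation}
\exp\Bigl[\tfrac12(u_2^2-u_1^2)\bigl(\gamma_1^{-1}-\gamma_2^{-1}\bigr)\Bigr]>1,
\label{eq:tp}
\end{equation}
so $L>0$. The claim follows from \eqref{eq:curv}.
\end{proof}

The Gaussian comparison \eqref{eq:tp} also occurs in \cite{GZ}, within the proof of their monotonicity lemma. If the SNRs have densities $f_c,f_s$, writing $T_a(\gamma_1)=T_a(\gamma_2)+\int_{\gamma_1}^{\gamma_2}f_a$ gives
\begin{equation}
\Delta_T(\gamma_1,\gamma_2)
=\int_{\gamma_1}^{\gamma_2}\!\int_{\gamma_2}^\infty\Delta_f(t_1,t_2)\,dt_2\,dt_1.
\label{eq:lr}
\end{equation}
So Proposition~\ref{prop:order} contains the likelihood-ratio criterion of \cite[Sec.~IV-C]{GZ}: a nondecreasing $f_c/f_s$ makes $C_0$ concave, and a nonincreasing one makes it convex.

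Now let $H\sim\mathcal{CN}(0,\Omega_cI_{N_c})$ and $S\sim\mathcal{CN}(0,\Omega_sI_{N_s})$. Then $\Gamma_a$ has the gamma law with shape $N_a$ and scale $\theta_a=2P\Omega_a/\sigma_a^2>0$.

\begin{theorem}
\label{thm:simo}
For i.i.d.\ Rayleigh SIMO-BPSK, $C_0$ is linear on $[D_{\min},D_{\max}]$ if $(N_c,\theta_c)=(N_s,\theta_s)$. If the two pairs differ, then on this interval:
\begin{itemize}
\item $N_c\ge N_s$ and $\theta_c\ge\theta_s$ give a strictly concave $C_0$ and no time-sharing gain;
\item $N_c\le N_s$ and $\theta_c\le\theta_s$ give a strictly convex $C_0$ and a strict time-sharing gain at all interior points.
\end{itemize}
In the remaining cases $f_c/f_s$ is not monotone on $(0,\infty)$.
\end{theorem}

\begin{proof}
The logarithmic derivative of $f_c/f_s$ is
\[
\frac{N_c-N_s}{\gamma}+\Bigl(\frac1{\theta_s}-\frac1{\theta_c}\Bigr).
\]
It is identically zero for equal pairs, positive in the first listed case, and negative in the second. The same then holds for $\Delta_f$ and, by \eqref{eq:lr}, for $\Delta_T$, so Proposition~\ref{prop:order} applies. In the remaining cases the two summands have opposite signs. The first dominates near $0$ and the second near $\infty$, so the sum changes sign.
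\end{proof}

\begin{remark}[Choice of stochastic order]
Hazard-rate dominance is strictly weaker than likelihood-ratio dominance \cite[Ch.~1]{Shaked}. It cannot be relaxed to $T_c\ge T_s$ in Proposition~\ref{prop:order}. Take $\Gamma_c$ uniform on $\{1,2\}$ and $\Gamma_s$ uniform on $\{0,2\}$. Then $T_c\ge T_s$, but $\Delta_T$ equals $-1/4$ for $\gamma_1<1\le\gamma_2<2$ and vanishes elsewhere. Hence $C_0$ is strictly convex.
\end{remark}

\section{Conclusion}

We have reproved the region theorem and the two BPSK classifications of \cite{GZ}. The region theorem needs only ordinary random coding, Fano's inequality, and the independence of codebook and state. The classifications follow from the representation \eqref{eq:rep}, in which the fading law enters only through the weight $\rho_a$ and the input bias only through the factor $1/(x+\sinh^2u)$. As in \cite{GZ}, we make no claim about the curvature in the mixed SIMO cases.

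\end{document}
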